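# Consensus-Based Optimization with Nonvanishing Noise: Convergence at Every Temperature and Uniformly in the Initial Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fornasier, Huang, Klemenc and Malaspina proved that three mean-field zero-order methods, δ-CBO, Consensus Freezing and Consensus Hopping, converge exponentially to a Gaussian centered near the global minimizer. They need a unique minimizer and an inverse temperature $\alpha$ above a threshold that depends on the initial law.

We prove that all three schemes converge for **every** $\alpha>0$, every coercive Borel objective bounded from below, and every sub-Gaussian initial law. The tail exponent $2$ is optimal. Under quadratic growth and with a unique minimizer, we obtain exponential convergence with a threshold **independent of the initial law** and a constant **independent of $\alpha$**. We determine the worst-case threshold to leading order under two-sided quadratic bounds, and we locate the limit when there are several minimizers. Finally, the particle versions of Freezing and Hopping can diverge almost surely. This answers negatively the question of their uniform-in-time mean-field limit under the original assumptions.

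**Keywords:** global optimization, consensus-based optimization, MPPI, evolution strategies, Łojasiewicz inequality

**AMS subject classifications:** 35Q84, 37N40, 60H10, 65C35, 65K10

## 1. Introduction

On a convex problem, a descent method reaches the minimum wherever it starts. A global method for a nonconvex objective $f:\mathbb R^d\to\mathbb R$ should do the same, with parameters chosen without knowing how far away the minimizer lies. In this paper we establish this property for three consensus dynamics and identify where it breaks down.

Consensus-Based Optimization (CBO) [2, 3, 4] drives a population with law $\rho$ toward the consensus point
$$X^\alpha(\rho)=\frac{\int x\,e^{-\alpha f}\,d\rho}{\int e^{-\alpha f}\,d\rho}.$$
The paper [1] studies three mean-field variants whose noise does not vanish. Put $\sigma^2=\delta^2/(2\lambda)$ and $\mathcal N_\mu=\mathcal N(\mu,\sigma^2I_d)$. The first variant is
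$$dX_t=-\lambda\big(X_t-X^\alpha(\rho_t)\big)dt+\delta\,dB_t,\qquad \rho_t=\mathrm{Law}(X_t).\tag{δ-CBO}$$
The second, Consensus Freezing with speed $s$ and step $\Delta t$, reads at its grid times
$$X_{k+1}=\omega X_k+(1-\omega)X^\alpha(\rho_k)+\sigma\sqrt{1-\omega^2}\,G_{k+1},\qquad\omega=e^{-s\lambda\Delta t},\tag{CF}$$
with independent standard Gaussians $G_k$. The third, Consensus Hopping (CH), is the case $\omega=0$. It is the infinite-sample form of Model Predictive Path Integral control (MPPI), a simple Evolution Strategy. To treat the three together, we set $\omega=e^{-\lambda}$ for (δ-CBO) and let $t$ count iterations for (CF) and (CH).

The hypothesis A1 of [1] asks for a unique minimizer $x^*$, quadratic upper and lower growth at infinity, and $|f(x)-f(y)|\le L_f(1+|x|+|y|)|x-y|$. The main result [1, Theorems 3.5, 3.10, 3.15, Corollary 4.2] is that, under A1, for each $\rho_0\in\mathcal P_4$ and $\gamma\in(\omega,1)$,
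$$W_2(\rho_t,\mathcal N_{\mu^\alpha})\le C(\alpha,\rho_0)\,\gamma^t\quad\text{if }\alpha\ge\alpha_0(\rho_0),\qquad\text{and }\mu^\alpha\to x^*\text{ as }\alpha\to\infty.\tag{1.1}$$

Long-time results for clipped and rescaled dynamics appear in [5, 6]. Later work has concentrated on (CH). Fiedler and Borghi [7] weaken the assumptions on $f$, with a threshold that still depends on the starting distance. The iteration (CH) is gradient descent on a Gaussian smoothing of the objective [8, 9, 10]. Naldi, Labarrière, Molinari and Villa [8, Theorem 3.1] prove that it converges at any temperature if $f$ is continuous and attains its minimum, and $e^{-\alpha f}$ is integrable. Criteria for convexity of the smoothed objective are given in [8, 10].

### 1.1. Main challenges

Estimate (1.1) is semi-global. It gives no single $\alpha$ that works for all initial laws, and the invariant measure is shown to be unique only among those centered in a prescribed ball. The threshold and the constant are not quantified [1, Remark 3.11]. For several minimizers, [1, Theorem 3.22] provides an invariant measure but no convergence.

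The argument of [8] does not carry over to (δ-CBO) and (CF). Their laws are not Gaussian, and the weight $e^{-\alpha f}$ can select remote tails inherited from $\rho_0$. We shall see that this can send the solution to infinity.

### 1.2. Solution

Our results are as follows.

1. All three schemes converge for every $\alpha>0$ and every sub-Gaussian $\rho_0$. No continuity, growth rate, or uniqueness of the minimizer is needed (Theorem 2.8). For (δ-CBO) and (CF) this fails for tails $e^{-|x|^p}$ with any $p<2$ (Theorem 2.10).
2. Under assumptions weaker than A1, there are $\alpha_0$ and $C$ such that
$$W_2(\rho_t,\mathcal N_{\mu^\alpha})\le C\gamma^t\Big(1+\int|x|^2d\rho_0\Big)^{1/2}\quad\text{for all }\alpha\ge\alpha_0\text{ and all }\rho_0\in\mathcal P_2,\tag{1.2}$$
and $\mathcal N_{\mu^\alpha}$ is the only invariant measure (Theorem 3.2). Quadratic growth cannot be replaced by any subquadratic growth (Remark 3.3).
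3. If $\kappa|x-x^*|^2\le f-f(x^*)\le K|x-x^*|^2$, the worst-case threshold for global convergence is $\alpha\sim d\log(K/\kappa)/(2\kappa\sigma^2)$ as $d\log(K/\kappa)\to\infty$ (Theorem 3.4).
4. With several minimizers, almost every Gaussian start ends within $\sigma\sqrt d+o(1)$ of an actual minimizer, and $\sigma\sqrt d$ is optimal (Theorem 3.5, Remark 3.6).
5. Under A1, the particle versions of (CF) and (CH) can diverge almost surely for every large particle number (Theorem 4.1).

### 1.3. Methodological note

A solution of (δ-CBO) means a solution on $[0,\infty)$ for which $t\mapsto X^\alpha(\rho_t)$ is locally integrable. It exists and is unique under A1 for $\rho_0\in\mathcal P_4$, see [1, 3]. For rougher data our theorems apply to every solution, and we do not address well-posedness. The recursions (CF) and (CH) are always well defined. Invariant measures are understood in $\mathcal P_2$.

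### 1.4. Technical innovations and relevant advances

The main new tool is an almost monotone free energy for the non-Gaussian dynamics (Lemma 2.6). A second tool is a Laplace principle whose error grows only linearly with the distance to the minimizer (Lemma 3.1). It uses the entropy inequality in a way familiar from transportation inequalities [17].

Several ingredients are borrowed. The representation of the laws and the covariance formula in Lemma 2.3 come from [1]. The step from boundedness to convergence is Łojasiewicz's method [13, 14, 15], applied to mean shift in [11] and to (CH) in [8]. For (CH) alone, Theorem 2.8 is only a mild extension of [8]. The avoidance of unstable equilibria follows the idea of [16].

## 2. Global Convergence at Every Temperature

**Assumption 2.1.**

- **H1.** $f:\mathbb R^d\to\mathbb R$ is Borel and bounded from below, and its sublevel sets have finite Lebesgue measure. We normalize $\operatorname{ess\,inf}f=0$.
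- **H2.** $f(x)\ge\kappa|x|^2-B$ for some $\kappa,B>0$.
- **H3.** $f(x)\le K(1+|x|^2)$ for some $K>0$.

We always assume H1, and we assume H2 or H3 only where stated. A1 implies all three.

Write $X_0=c_0+\xi$ with $c_0$ deterministic, and let $D=(\mathbb E|\xi|^2)^{1/2}$. Let $G$ be a standard Gaussian independent of $\xi$. For $\varepsilon\in[0,1]$ and $c\in\mathbb R^d$ put
$$\sigma_\varepsilon=\sigma\sqrt{1-\varepsilon^2},\qquad X=c+\varepsilon\xi+\sigma_\varepsilon G,\qquad w=e^{-\alpha f},$$
$$U(\varepsilon,c)=-\log\mathbb E\,w(X),\qquad d\mathbb Q=e^{U}w(X)\,d\mathbb P,\qquad m(\varepsilon,c)=\mathbb E_{\mathbb Q}X .$$

**Lemma 2.2** (cf. [1, Theorem 3.18]). *Let $\varepsilon_t=\omega^t$. Then $\rho_t$ is the law of $X$ at $(\varepsilon_t,c_t)$, where*
$$\dot c_t=\lambda\big(m(\varepsilon_t,c_t)-c_t\big),\quad\text{respectively}\quad c_{k+1}=c_k+(1-\omega)\big(m(\varepsilon_k,c_k)-c_k\big).\tag{2.1}$$
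*Moreover, for every $\mu$,*
$$W_2(\rho_t,\mathcal N_\mu)\le|c_t-\mu|+\omega^t(D+\sigma\sqrt d).\tag{2.2}$$

*Proof.* The first claim is variation of constants. For (2.2), couple $X$ with $\mu+\varepsilon\sigma G'+\sigma_\varepsilon G$, where $G'$ is another independent standard Gaussian. ∎

If $\varepsilon<1$, or if $f\ge0$ everywhere, then $w(X)\le1$ almost surely. Hence $U\ge0$ and $d\mathbb Q/d\mathbb P\le e^U$. Jensen's inequality, applied to $e^\psi$ and to $1/w(X)$, gives for every random variable $\psi\ge0$
$$\mathbb E_{\mathbb Q}\psi\le U+\log\mathbb Ee^{\psi},\qquad \alpha\,\mathbb E_{\mathbb Q}f(X)\le U.\tag{2.3}$$

At $\varepsilon=0$ we write $V(c)=U(0,c)$ and $\mathcal T(c)=m(0,c)$. Let $\eta_c$ be the probability measure proportional to $w\,\mathcal N_c$.

**Lemma 2.3.** *The function $V$ is real analytic and tends to $+\infty$ at infinity. Moreover,*
$$\mathcal T(c)=c-\sigma^2\nabla V(c),\qquad\nabla\mathcal T(c)=\sigma^{-2}\operatorname{Cov}(\eta_c).$$
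*For each scheme, the invariant measures are exactly the $\mathcal N_\mu$ with $\nabla V(\mu)=0$.*

*Proof.* The function $e^{-V}>0$ is the Gaussian convolution of a bounded function, so it is analytic. Differentiating it gives the two identities. For each $a$ we have $e^{-V(c)}\le e^{-\alpha a}+\mathcal N_c(\{f\le a\})$, and the last term vanishes as $|c|\to\infty$ by H1.

An invariant measure has a constant consensus point $\mu$. By Lemma 2.2 it equals $\mathcal N_\mu$, so $\mathcal T(\mu)=\mu$. The converse is immediate. ∎

**Lemma 2.4.** *Let $p_\varepsilon$ be the density of $\varepsilon\xi+\sigma_\varepsilon G$. For $\varepsilon\le1/2$ and $q\in\{1,\infty\}$,*
$$\big\|(1+|z|)(p_\varepsilon-p_0)\big\|_{L^q}\le C(d,\sigma)\,\varepsilon(1+D).$$

*Proof.* Let $\varphi_s$ be the density of $\mathcal N(0,s^2I_d)$, with $s\in[\sigma/2,\sigma]$. In either weighted norm, $\varphi_s(\cdot-y)-\varphi_s$ has size at most $C|y|$. This follows from the mean value theorem if $|y|\le1$, and from the triangle inequality otherwise. Likewise $\varphi_s-\varphi_\sigma$ has size at most $C(\sigma-s)$. Take $s=\sigma_\varepsilon$ and $y=\varepsilon\xi$, and average. ∎

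Note that
$$m(\varepsilon,c)-c=\frac{\int(x-c)\,p_\varepsilon(x-c)\,w(x)\,dx}{\int p_\varepsilon(x-c)\,w(x)\,dx}.\tag{2.4}$$
The case $q=1$ therefore gives $m(\varepsilon,c)=\mathcal T(c)+O(\varepsilon)$ as $\varepsilon\to0$, locally uniformly in $c$. So (2.1) is a perturbed gradient system as long as $c_t$ stays bounded. The next lemma is proved in the Appendix.

**Lemma 2.5.** *If $\rho_0\in\mathcal P_2$ and $(c_t)$ is bounded, then $|c_t-\mu|=O(t^{-b})$ for some $b>0$ and some critical point $\mu$ of $V$. The convergence is exponential if $\nabla^2V(\mu)$ is invertible.*

### 2.1. Global-in-time bounds and convergence

The constant in the perturbation estimate involves $e^{V(c)}$, so that estimate cannot prove boundedness. Instead we follow $U$ along the true dynamics, where the errors are only linear in $U$.

**Lemma 2.6.** *If $\mathbb Ee^{a|\xi|^2}<\infty$ for some $a>0$, then $(c_t)$ is bounded, whatever the value of $\alpha>0$.*

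*Proof.* It suffices to consider times with $\varepsilon_t\le1/2$. Constants below are independent of $(\varepsilon,c)\in[0,1/2]\times\mathbb R^d$. Applying (2.3) to $|G|^2/4$ and to $a|\xi|^2$ gives
$$\mathbb E_{\mathbb Q}\big(|G|^2+|\xi|^2\big)\le C(1+U).\tag{2.5}$$
Put $g=\mathbb E_{\mathbb Q}G$ and $\bar\xi=\mathbb E_{\mathbb Q}\xi$, so that $m-c=\sigma_\varepsilon g+\varepsilon\bar\xi$. Differentiating the kernel in $e^{-U}=\mathbb E\int w(x)\varphi_{\sigma_\varepsilon}(x-c-\varepsilon\xi)\,dx$ shows that $U$ is $C^1$, with
$$\nabla_cU=-\frac g{\sigma_\varepsilon},\qquad\partial_\varepsilon U=-\frac{\mathbb E_{\mathbb Q}[G\cdot\xi]}{\sigma_\varepsilon}+\frac{\varepsilon}{1-\varepsilon^2}\big(\mathbb E_{\mathbb Q}|G|^2-d\big).$$
By (2.5),
$$|\partial_\varepsilon\log(1+U)|\le C.\tag{2.6}$$

For (δ-CBO) we compute
$$\nabla_cU\cdot(m-c)=-|g|^2-\frac{\varepsilon}{\sigma_\varepsilon}\,g\cdot\bar\xi\le\frac{\varepsilon^2|\bar\xi|^2}{4\sigma_\varepsilon^2}\le C\varepsilon^2(1+U).$$
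Together with (2.6), this gives $\frac d{dt}\log(1+U(\varepsilon_t,c_t))\le C\varepsilon_t$.

For the discrete schemes, shifting the kernel by a vector $v$ gives
$$e^{-U(\varepsilon,c+v)}=e^{-U(\varepsilon,c)}\,\mathbb E_{\mathbb Q}\exp\Big(\frac{G\cdot v}{\sigma_\varepsilon}-\frac{|v|^2}{2\sigma_\varepsilon^2}\Big).$$
The step in (2.1) is $v=h\sigma_\varepsilon u$, with $h=1-\omega\le1$ and $u=g+\varepsilon\bar\xi/\sigma_\varepsilon$. By Jensen's inequality,
$$U(\varepsilon,c+v)-U(\varepsilon,c)\le h\big(\tfrac12|u|^2-g\cdot u\big)\le\tfrac12|u-g|^2\le C\varepsilon^2(1+U).$$
Together with (2.6), this shows that $\log(1+U(\varepsilon_k,c_k))$ increases by at most $C\varepsilon_k$ in step $k$.

Since $\varepsilon_t$ decays geometrically, $U(\varepsilon_t,c_t)$ is bounded in both cases. By (2.6), so is $V(c_t)$, and Lemma 2.3 concludes the proof. ∎

**Lemma 2.7.** *Under H2 there is $C=C(f,\sigma)$ such that, for all $\alpha>0$, $\varepsilon\le1/2$ and $c\in\mathbb R^d$,*
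$$|m(\varepsilon,c)|\le C(1+\alpha^{-1/2})+\frac{|c|+2\varepsilon D}{\sigma_\varepsilon\sqrt{2\alpha\kappa}}.$$

*Proof.* The set $\{f\le1\}$ has positive measure and lies in a ball $B_{R}(0)$. Also $\mathbb P(|\xi|\le2D)\ge3/4$. Bounding the Gaussian kernel from below on these two sets gives
$$U\le\alpha+C+\frac{(|c|+2\varepsilon D+R)^2}{2\sigma_\varepsilon^2}.$$
By H2 and (2.3), $\kappa|m|^2\le B+U/\alpha$. Take square roots. ∎

**Theorem 2.8.** *Let $\rho_t$ solve (δ-CBO), (CF) or (CH). Assume one of the following:*

- *(a) $\alpha>0$ is arbitrary, and $\int e^{a|x|^2}d\rho_0<\infty$ for some $a>0$;*
- *(b) H2 holds, $2\alpha\kappa\sigma^2>1$, and $\rho_0\in\mathcal P_2$ is arbitrary.*

*Then there are an invariant measure $\mathcal N_\mu$ and $b>0$ with $W_2(\rho_t,\mathcal N_\mu)=O(t^{-b})$. The convergence is exponential if $\nabla^2V(\mu)$ is invertible.*

*Proof.* In case (a), $(c_t)$ is bounded by Lemma 2.6. In case (b), Lemma 2.7 gives $|m(\varepsilon_t,c)|\le C+\theta|c|$ with $\theta<1$ for all large $t$, so $(c_t)$ is bounded by (2.1). Apply Lemma 2.5 and (2.2). ∎

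**Remark 2.9.** Algebraic rates do occur. Take $d=\sigma=1$ and $\alpha f(x)=x^2/2-\log(1+2x^2)$, up to a constant. Then $V'(c)=c^3/(8+2c^2)$. The solution started at $\mathcal N_{c_0}$, with $c_0\ne0$, converges at the rate $t^{-1/2}$.

### 2.2. Escape of heavier tails

The next theorem shows that the exponent $2$ in (a) is optimal, and that the condition on $\alpha$ in (b) is optimal up to a constant factor.

**Theorem 2.10.** *Consider (δ-CBO) or (CF) in $\mathbb R^2$, and let $0<p<2$. The objective*
$$f(x)=\kappa|x|^2+\frac{(|x_2|-x_1)^2}{\alpha\sigma^2}$$
*satisfies A1. There is $a_0(p,\omega)>0$ such that, if $\alpha\kappa\sigma^2\le a_0$, then for some $\rho_0$ with $\int e^{|x|^p}d\rho_0<\infty$ the mean of $\rho_t$ tends to infinity exponentially fast.*

*Proof.* A1 is immediate, and by scaling we may take $\alpha=\sigma=1$. Fix $q\in(p,2)$ and put $n=q/(2-q)$. Choose $\tau\in(0,1)$ with
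$$\frac1{2\tau}>\max\Big\{n+1,\ \frac{\omega^{-n}}{1-\omega}\Big\},$$
and set $a_0=10^{-4}\tau^2$. Let $c_0=(r_0,0)$ and $\xi=Z\cdot(1,\pm(1+\tau))$. Here $Z\ge0$ has density proportional to $e^{-z^q}$, and the sign is fair and independent. By symmetry and uniqueness, $c_t=(r_t,0)$. We claim that, for $r_0$ large and all $\varepsilon\in(0,1]$,
$$r\ge r_0\varepsilon^{-n}\quad\Longrightarrow\quad m_1\big(\varepsilon,(r,0)\big)\ge\frac r{2\tau}.\tag{2.7}$$

The coordinates $X^{(1)},X^{(2)}$ of $X$ satisfy
$$\Big||X^{(2)}|-X^{(1)}-(\tau\varepsilon Z-r)\Big|\le2|G|.\tag{2.8}$$
Consider the event $\{|G|\le1,\ 0\le Z-r/(\tau\varepsilon)\le1\}$. On it $|X|\le5r/\tau$, and hence $f(X)\le r^2/400+9$. Its probability is at least $C^{-1}\exp(-(2r/(\tau\varepsilon))^q)$. The hypothesis of (2.7) gives $(r/\varepsilon)^q\le r_0^{q-2}r^2$. Therefore $U\le r^2/200$ if $r_0$ is large.

Now (2.3) gives $\mathbb E_{\mathbb Q}\big||X^{(2)}|-X^{(1)}\big|\le\sqrt U\le r/14$, and $\mathbb E_{\mathbb Q}|G|^2\le4U+4\log2\le r^2/36$. By (2.8),
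$$\tau\varepsilon\,\mathbb E_{\mathbb Q}Z\ge r-r/14-r/3\ge r/2.$$
So $m_1\ge r+r/(2\tau)-r/6$, which proves (2.7).

By (2.1) and the choice of $\tau$, the quantity $r_t\varepsilon_t^n$ increases strictly whenever it is at least $r_0$. It starts at $r_0$, so $r_t\ge r_0\omega^{-nt}$ for all $t$. ∎

## 3. Global Convergence Uniformly in the Initial Law

In this section we assume H2. The set of essential minimizers is
$$\mathcal M=\{x:\ \operatorname{ess\,inf}_{B_r(x)}f=0\text{ for all }r>0\}.$$
It is nonempty and compact, and it equals $\arg\min f$ when $f$ is continuous.

Let $\pi^\alpha$ be the probability measure with density proportional to $w$. By compactness and H2, outside any neighborhood of $\mathcal M$ we have $f\ge a(1+|x|^2)$ almost everywhere, for some $a>0$. Also $\int w\,dx\ge e^{-\alpha a/2}|\{f\le a/2\}|$. This gives the classical Laplace principle: if $\psi$ is continuous, vanishes on $\mathcal M$, and satisfies $|\psi|\le Ce^{C|x|^2}$, then
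$$\int|\psi|\,d\pi^\alpha\to0\qquad\text{as }\alpha\to\infty.\tag{3.1}$$
In particular $d\eta_c/d\pi^\alpha$ is bounded, uniformly for large $\alpha$ and bounded $c$. So (3.1) also holds for $\eta_c$, locally uniformly in $c$. The following lemma controls all $c$ at once.

**Lemma 3.1.** *Let $z\in\mathbb R^d$ and $\beta>0$, and put*
$$H=\sup_{|v|=1}\log\int e^{\beta(v\cdot(x-z))^2/\sigma^2}d\eta_z,\qquad S(c)=\sup_{|v|=1}\Big(\int(v\cdot(x-z))^2d\eta_c\Big)^{1/2}.$$
*Then, for every $c\in\mathbb R^d$,*
$$\max\big\{|\mathcal T(c)-z|,\ \sigma\|\nabla\mathcal T(c)\|^{1/2}\big\}\le S(c)\le\sigma\sqrt{H/\beta}+\frac{|c-z|}\beta.\tag{3.2}$$
*If $\beta\ge H+2$, then $V$ has exactly one critical point, and its Hessian there is positive definite.*

*Proof.* The first inequality follows from Jensen's inequality and Lemma 2.3. For the second, we may assume $H<\infty$. Put $S_0=\sigma\sqrt{H/\beta}$, so that $S(z)\le S_0$ by Jensen's inequality. Since $d\eta_c/d\eta_z$ is proportional to $e^{(c-z)\cdot x/\sigma^2}$, the relative entropies satisfy
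$$\mathcal H(\eta_c|\eta_z)+\mathcal H(\eta_z|\eta_c)=\frac{(c-z)\cdot(\mathcal T(c)-\mathcal T(z))}{\sigma^2}\le\frac{|c-z|\,(S(c)+S_0)}{\sigma^2}.$$
Apply the entropy inequality $\int\psi\,d\eta_c\le\mathcal H(\eta_c|\eta_z)+\log\int e^\psi d\eta_z$ to $\psi=\beta(v\cdot(x-z))^2/\sigma^2$. It yields
$$\beta\big(S(c)^2-S_0^2\big)\le|c-z|\,\big(S(c)+S_0\big).$$
Dividing by $S(c)+S_0$ proves (3.2).

If $\beta\ge H+2$, then $\sqrt{H/\beta}+1/\beta<1$. By (3.2), every fixed point of $\mathcal T$ lies in $\overline B_\sigma(z)$, and $\|\nabla\mathcal T\|<1$ on this ball. So there is at most one fixed point, and $\nabla^2V=\sigma^{-2}(I_d-\nabla\mathcal T)$ is positive definite there. One exists because $V$ attains its minimum. ∎

**Theorem 3.2.** *Assume H2 and $\mathcal M=\{x^*\}$, and let $\gamma\in(\omega,1)$. There is $\alpha_0=\alpha_0(f,\sigma,\omega,\gamma)$ such that the following hold for each of the three schemes and all $\alpha\ge\alpha_0$.*

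- *(i) There is exactly one invariant measure $\mathcal N_{\mu^\alpha}$, and $\mu^\alpha\to x^*$ as $\alpha\to\infty$. Every solution with $\rho_0\in\mathcal P_2$ converges to it exponentially.*
- *(ii) If H3 also holds, then (1.2) holds for all $t\ge 0$, with $C=C(f,\sigma,\omega,\gamma)$.*

*Proof.* **Step 1.** Take $z=x^*$ in Lemma 3.1. For each fixed $\beta$, (3.1) gives $H\to0$ as $\alpha\to\infty$. With $\beta=3$ we obtain a unique, nondegenerate critical point $\mu^\alpha$, and (3.2) shows that $\mu^\alpha\to x^*$. Theorem 2.8(b) now gives (i). Taking $\beta$ large in (3.2) also shows that $\nabla\mathcal T\to0$ uniformly on bounded sets.

**Step 2.** Choose $\theta\in(0,1)$ with $\omega^{1-\theta}<\gamma$ and $\omega+(1-\omega)\theta<\gamma$. We claim that for large $\alpha$, all $c$, and all $\varepsilon\le1/2$,
$$|m(\varepsilon,c)-\mu^\alpha|\le\theta|c-\mu^\alpha|+C\varepsilon(1+D),\tag{3.3}$$
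with $C$ independent of $\alpha$, and with both $C$ and the threshold independent of $\rho_0$. For large $\alpha$, Lemma 2.7 gives
$$|m(\varepsilon,c)-\mu^\alpha|\le C_1+\tfrac\theta2|c-\mu^\alpha|+\varepsilon D.$$
This proves (3.3) if $|c-\mu^\alpha|\ge2C_1/\theta$. It also proves (3.3) if $\varepsilon(1+D)\ge\varepsilon_*$, for any fixed $\varepsilon_*>0$.

In the remaining case, replace $w\,dx$ by $\pi^\alpha$ in (2.4). At $\varepsilon=0$ the numerator is bounded. The denominator is bounded from below uniformly in $\alpha$, because $\pi^\alpha(B_1(x^*))\ge1/2$ and $c$ lies in a fixed ball. By Lemma 2.4 with $q=\infty$, both differ from their values at $\varepsilon=0$ by at most $C\varepsilon(1+D)$. For $\varepsilon_*$ small, it follows that $|m(\varepsilon,c)-\mathcal T(c)|\le C\varepsilon(1+D)$. Step 1 gives $|\mathcal T(c)-\mu^\alpha|\le\theta|c-\mu^\alpha|$, and (3.3) follows.

**Step 3.** Take $c_0=0$, so that $D^2=\int|x|^2d\rho_0$. Since $w$ is a decreasing function of $f$, every $\rho\in\mathcal P_2$ satisfies
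$$\kappa|X^\alpha(\rho)|^2-B\le\frac{\int fw\,d\rho}{\int w\,d\rho}\le\int f\,d\rho\le K\Big(1+\int|x|^2d\rho\Big).$$
Hence $|m(\varepsilon,c)|\le C(1+|c|+D)$ for all $\varepsilon\in[0,1]$. By Grönwall's inequality, $|c_t|\le C(1+D)$ up to the first time with $\varepsilon_t\le1/2$. After that time, (3.3) shows that $y_t=|c_t-\mu^\alpha|$ satisfies
$$\dot y_t\le-\lambda(1-\theta)y_t+C\omega^t(1+D),$$
or, for the discrete schemes,
$$y_{k+1}\le\big(\omega+(1-\omega)\theta\big)y_k+C\omega^k(1+D).$$
In both cases $y_t\le C\gamma^t(1+D)$, and (2.2) gives (ii). ∎

**Remark 3.3.** No subquadratic growth condition can replace H2. Let $g\ge0$ be continuous and coercive, vanishing only at $0$, with $g(x)=o(|x|^2)$. Put
$$f=g+\operatorname{dist}(\cdot,A)^2,\qquad A=\{0\}\cup\{2^ne_1:n\ge0\}.$$
Then $f\ge g$, and $0$ is its only minimizer. By Jensen's inequality, $V(2^ne_1)\le\alpha\,\mathbb Ef(2^ne_1+\sigma G)=o(4^n)$. On the sphere $|c-2^ne_1|=2^{n-2}$ we have
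$$e^{-V(c)}\le e^{-\alpha4^{n-3}}+\mathbb P(\sigma|G|\ge2^{n-3}),$$
so $V\ge4^n/C$ there for large $n$. Thus $V$ has a local minimum inside each such sphere, and there are infinitely many invariant measures for every $\alpha$.

### 3.1. The critical inverse temperature

**Theorem 3.4.** *Consider the Borel functions with $\kappa|x-x^*|^2\le f(x)\le K|x-x^*|^2$, and put $\Lambda=\frac d2\log(K/\kappa)$.*

- *(i) Suppose $\alpha\kappa\sigma^2\ge\Lambda+3+\frac12\log(1+\Lambda)$. Then for every such $f$ the invariant measure is unique, and every solution with $\rho_0\in\mathcal P_2$ converges to it exponentially.*
- *(ii) Suppose $\Lambda\ge20$ and $\alpha\kappa\sigma^2=\Lambda-3-2\log\Lambda$. Then for some such $f$ there are at least three invariant measures.*

*Proof.* We may take $x^*=0$ and $\sigma=1$. Put $\beta=\alpha\kappa$, $u=\beta+\frac12$ and $u'=\alpha K+\frac12$. The unnormalized density $e^{-\alpha f-|x|^2/2}$ of $\eta_0$ lies between $e^{-u'|x|^2}$ and $e^{-u|x|^2}$.

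(i) Gaussian integration bounds the quantity in Lemma 3.1, with $z=0$, by
$$H\le\tfrac d2\log(u'/u)+\tfrac12\log(2u)\le\Lambda+\tfrac12\log(1+2\beta).$$
The function $\beta-\frac12\log(1+2\beta)$ is increasing. At the stated threshold, $1+2\beta\le7+3\Lambda\le e^2(1+\Lambda)$. Hence $\beta\ge H+2$, and Lemma 3.1 and Theorem 2.8(b) apply.

(ii) Let $f=\kappa|x|^2$ where $|x_1|\ge1$, and $f=K|x|^2$ elsewhere. Substituting $y=x_1^2-1$ and using $(1+y)^{-1/2}\ge e^{-y/2}$ gives
$$\int_{|x_1|\ge1}(x_1^2-1)e^{-ux_1^2}dx_1\ge\frac{e^{-u}}{(\beta+1)^2}.$$
Therefore
$$\int(x_1^2-1)\,e^{-\alpha f-|x|^2/2}dx\ge\Big(\frac\pi u\Big)^{\frac{d-1}2}\frac{e^{-u}}{(\beta+1)^2}-\Big(\frac\pi{u'}\Big)^{\frac d2}.$$
Since $u\ge\Lambda/2>\pi$, the right side is positive provided $\frac d2\log(u'/u)\ge u+2\log(\beta+1)$. This holds, because concavity of the logarithm gives $\frac d2\log(u'/u)\ge\Lambda\beta/u\ge\Lambda-1$, while $u+2\log(\beta+1)\le\Lambda-\frac52$.

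Now $V$ is even, so $0$ is a critical point, and $\partial_1^2V(0)=1-\int x_1^2d\eta_0<0$. The minimum of $V$ is therefore attained at two further points $\pm\mu$. ∎

### 3.2. Behavior with several minimizers

**Theorem 3.5.** *Assume H2, with $\mathcal M$ arbitrary. There are numbers $e_\alpha\to0$, depending only on $f$ and $\sigma$, such that the following hold for each scheme and all large $\alpha$.*

- *(i) Every solution with $\rho_0\in\mathcal P_2$ converges to some $\mathcal N_\mu$ with $\operatorname{dist}(\mu,\operatorname{conv}\mathcal M)\le e_\alpha$.*
- *(ii) Fix a positive definite $\Sigma_0$. For Lebesgue almost every $x_0$, the limit of the solution started at $\mathcal N(x_0,\Sigma_0)$ satisfies $\operatorname{dist}(\mu,\mathcal M)\le\sigma\sqrt d+e_\alpha$.*

*Proof.* Convergence follows from Theorem 2.8(b). By Lemma 2.7 with $\varepsilon=0$, for large $\alpha$ all critical points of $V$ lie in a fixed ball. Let $e_\alpha$ be the supremum of $\int\operatorname{dist}(x,\mathcal M)\,d\eta_c$ over $c$ in this ball. It tends to $0$ by (3.1). A critical point $\mu$ is the mean of $\eta_\mu$, so Jensen's inequality gives (i). Moreover,
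$$\operatorname{dist}(\mu,\mathcal M)\le\big(\operatorname{tr}\operatorname{Cov}\eta_\mu\big)^{1/2}+e_\alpha\le\sigma\sqrt{d\,\|\nabla\mathcal T(\mu)\|}+e_\alpha.$$
It remains to show that only a null set of $x_0$ leads to a limit with $\|\nabla\mathcal T(\mu)\|>1$.

Take $c_0=x_0$ and $\xi\sim\mathcal N(0,\Sigma_0)$. Then $X$ is Gaussian with covariance $\Sigma(\varepsilon)=\varepsilon^2\Sigma_0+\sigma_\varepsilon^2I_d$, which is uniformly nondegenerate. So $m$ is smooth on $[0,1]\times\mathbb R^d$, and it grows at most linearly in $c$ by the proof of Lemma 2.7. The matrix $\nabla_cm=\operatorname{Cov}_{\mathbb Q}(X)\,\Sigma(\varepsilon)^{-1}$ has positive eigenvalues. Hence, for each scheme, the maps $\Psi_k:c_k\mapsto c_{k+1}$ are local diffeomorphisms of $\mathbb R^d$. They converge in $C^1_{\rm loc}$ to the corresponding map $\Phi$ with $\varepsilon=0$.

Let $\mu$ be critical with $\|\nabla\mathcal T(\mu)\|>1$. The matrix $A=\nabla\Phi(\mu)$ equals $e^{-\lambda(I_d-\nabla\mathcal T(\mu))}$ or $\omega I_d+(1-\omega)\nabla\mathcal T(\mu)$. It is symmetric and positive definite, with an eigenvalue above $1$. Let $P$ be the spectral projection onto the eigenvalues above $1$, and choose $a>0$ so that they are all at least $1+4a$. Choose a ball $O$ around $\mu$ such that $\|\nabla\Psi_k-A\|\le a$ on $O$ for all $k\ge n_0$.

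Suppose two orbits stay in $O$ from some time $n\ge n_0$ on. Their difference $z_k$ satisfies
$$|Pz_{k+1}|-|(I_d-P)z_{k+1}|\ge(1+2a)\big(|Pz_k|-|(I_d-P)z_k|\big).$$
Since $z_k$ is bounded, $|Pz_n|\le|(I_d-P)z_n|$. The positions at time $n$ of all such orbits therefore lie in a Lipschitz graph over a subset of $\ker P$, which is a null set. Its preimage under the local diffeomorphism $c_0\mapsto c_n$ is also null. Countably many balls $O$ cover the critical points in question, and a union over these balls and over $n$ finishes the proof. ∎

**Remark 3.6.** The constant $\sigma\sqrt d$ is optimal. For $f=(|x|-r)^2$ with $r<\sigma\sqrt d$, symmetry and (3.1) give $\operatorname{Cov}(\eta_0)\to(r^2/d)I_d$. So for large $\alpha$ the origin, which has distance $r$ from $\mathcal M$, is a nondegenerate local minimum of $V$. It attracts $\mathcal N_{x_0}$ for all small $x_0$.

## 4. Divergence of the Particle Schemes

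The particle version of (CF), which includes that of (CH) when $\omega=0$, is
$$X^j_{k+1}=\omega X^j_k+(1-\omega)X^\alpha\Big(\frac1N\sum_{i=1}^N\delta_{X^i_k}\Big)+\sigma\sqrt{1-\omega^2}\,G^j_{k+1}.\tag{4.1}$$
Under A1 it approximates the mean-field scheme on finite horizons [12]. Whether this holds uniformly in time is left open in [1, Section 5]. We show that it does not. In the example, each well has a long inner slope and a short outer wall, and rare fluctuations cross the wall first.

**Theorem 4.1.** *Let $\omega\in[0,1)$. There is $f:\mathbb R\to\mathbb R$ satisfying A1 and $x^2/8\le f\le4x^2$ with the following property. For all $\alpha,\sigma>0$, $x_0\in\mathbb R$ and $N\ge9000/(1-\omega)$, the system (4.1) with i.i.d. initial law $\mathcal N_{x_0}$ satisfies*
$$\min_jX^j_k\to+\infty\quad\text{almost surely as }k\to\infty.$$

The mean-field law converges in $W_2$ by Theorem 2.8. The mean-square distance between a particle and its mean-field copy is therefore unbounded in time, for every such $N$.

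*Proof.* Put $h=1-\omega$ and choose an integer $q$ with $\zeta:=2^{-q}\le h/4000$. Let $f(x)=x^2$ for $x\le1$. On $[1,\infty)$, let $f$ interpolate affinely between the values
$$f(2^i)=4^i,\qquad f\big((2-\zeta)2^i\big)=4^i/2,\qquad i\ge0.$$
The stated bounds hold and $|f'|\le4|x|/\zeta$, so A1 holds.

Write $X^j_k=c_k+Y^j_k$, where $c_0=x_0$ and $Y^j_{k+1}=\omega Y^j_k+\sigma\sqrt{1-\omega^2}\,G^j_{k+1}$. The $Y^j$ are independent stationary Gaussian sequences. With $\bar w_j$ the normalized weights at time $k$,
$$c_{k+1}-c_k=h\sum_j\bar w_jY^j_k\ge h\min_jY^j_k.\tag{4.2}$$

**Step 1: slopes and gaps.** Let $n$ be large, and put
$$r=2^n,\qquad R=r^{2/3},\qquad T_n=\lceil e^{Nr/(100\sigma)}\rceil.$$
Call *slopes* the intervals $[-2r,-\zeta r]$ and $[2^i,(2-\zeta)2^i]$ for $n-q\le i\le n$. On them $f'\le-\zeta r/2$. The $q+1$ *gaps* between them have total length at most $3\zeta r$.

Suppose all particles lie in one slope, and let $y_j=\max_iY^i_k-Y^j_k$. Then $\bar w_j\le e^{-\alpha\zeta ry_j/2}$, so $\sum_j\bar w_jy_j\le2N/(\alpha\zeta r)\le\sigma/20$. Thus
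$$c_{k+1}-c_k\ge h\big(\max_jY^j_k-\sigma/20\big).\tag{4.3}$$

**Step 2: no long retreat.** Almost surely, for all large $n$:

- (a) $|Y^j_k|\le R$ for all $j$ and all $k\le T_{n+1}$;
- (b) $h\sum_{i=k}^{l-1}(\max_jY^j_i-\sigma/20)\ge-r/2$ for all $k<l\le T_{n+1}$.

Claim (a) follows from the Gaussian tail bound and the Borel–Cantelli lemma. For (b), let $N'=\lfloor N/2\rfloor$ and $\tau=h(l-k)$. Then $h\sum_{i=k}^{l-1}\max_jY^j_i$ is at least
$$F=\frac h{N'}\sum_{i=k}^{l-1}\sum_{j=1}^{N'}\max\{Y^{2j-1}_i,Y^{2j}_i\},\qquad\text{with }\mathbb EF=\frac{\tau\sigma}{\sqrt\pi}.$$
The squared Lipschitz constant of $F$ is at most $h\tau/N'$. The covariance matrix of $(Y^j_i)$ has norm at most $2\sigma^2/h$. Gaussian concentration gives
$$\mathbb P(F\le\mathbb EF-y)\le e^{-N'y^2/(4\sigma^2\tau)}.$$
As $\pi^{-1/2}-\frac1{20}>\frac12$, a violation of (b) requires a deviation of at least $y=(r+\tau\sigma)/2\ge\sqrt{r\tau\sigma}$. This has probability at most $e^{-Nr/(12\sigma)}$. There are at most $T_{n+1}^2\le4e^{Nr/(25\sigma)}$ pairs $(k,l)$, so Borel–Cantelli gives (b).

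Now let $[u-R,v+R]$ lie in a slope, with $v-u>r/2+R$. Once $c_k\ge v$, the sequence stays at or above $u$ until time $T_{n+1}$. Indeed, by (a) any step below $v$ lands at or above $v-R$. While the sequence remains in $[u,v]$, it then loses at most $r/2$, by (4.3) and (b). Taking $(u,v)=(-r,-r/4)$ and $(9r/8,7r/4)$, we obtain up to time $T_{n+1}$:
$$c_k\ge-r\text{ always},\qquad c_k\ge9r/8\text{ after }7r/4\text{ has been reached}.\tag{4.4}$$

**Step 3: a noise pattern that moves outward.** Since $\sqrt{1-\omega^2}\ge h$, if $G^j_{k+1},\dots,G^j_{k+i}\ge1$ and (a) holds, then
$$Y^j_{k+i}\ge\sigma-\omega^i(\sigma+R).\tag{4.5}$$
Consider a block of time made of $\lceil R\rceil$ waiting steps, followed by one phase for each slope and each gap, from left to right. We require $G^1\ge1$ throughout the block. After the waiting steps, $Y^1\ge3\sigma/4$ for the rest of the block by (4.5), and $c\ge-r$ by (4.4).

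The phase of a slope $[a,b]$ lasts $\lceil2(b-a)/(h\sigma)\rceil$ steps. By (4.3), $c$ gains at least $h\sigma/2$ per step while it lies in $[a+R,b-R]$. It never loses more than $R$ in one step. So this phase takes $c\ge a+R$ to $c\ge b-2R$.

The phase of a gap $[b,a']$ lasts $\lceil(a'-b+6R)/(h\sigma)\rceil$ steps, and during it we require $G^j\ge1$ for all $j$. By (4.2) and (4.5), it takes $c\ge b-2R$ to $c\ge a'+R$.

At the end of the block, therefore, $c\ge(2-\zeta)r-2R\ge7r/4$.

**Step 4: the pattern occurs.** For large $n$ the block has length $L\le9r/(h\sigma)$, and its gap phases have total length at most $4\zeta r/(h\sigma)$. Since $\mathbb P(G\ge1)>e^{-2}$, the requirements hold with probability at least
$$\exp\Big(-\frac{(18+8N\zeta)r}{h\sigma}\Big)\ge e^{-Nr/(250\sigma)}\ge T_n^{-1/2}.$$
Disjoint blocks are independent. The probability that none succeeds before $T_n$ is at most $\exp(-\lfloor T_n/L\rfloor T_n^{-1/2})$, which is summable in $n$. By (4.4) and (a), almost surely for all large $n$ we have $X^j_k\ge2^n$ for all $j$ and all $k\in[T_n,T_{n+1}]$. ∎

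## 5. Conclusion and outlook

For sub-Gaussian data, the three mean-field schemes converge at every temperature, and a large $\alpha$ is needed only to place the limit near a global minimizer. Under quadratic growth, one choice of $\alpha$ serves all initial laws.

We have not determined the best constant in Theorem 2.8(b), and Theorem 4.1 does not cover the continuous-time particle system. It would also be useful to characterize the objectives for which the particles stay confined, since quadratic growth is not enough.

## 6. Appendix

We use the Łojasiewicz inequality [13]: if $V$ is real analytic, each point $\mu$ has a neighborhood on which $|V-V(\mu)|^\vartheta\le C|\nabla V|$ for some $\vartheta\in[\frac12,1)$. At a nondegenerate critical point one may take $\vartheta=\frac12$.

*Proof of Lemma 2.5.* For (δ-CBO), let $\Phi$ be the time-one map of $\dot c=-\lambda\sigma^2\nabla V(c)$. Otherwise let $\Phi(c)=c-(1-\omega)\sigma^2\nabla V(c)$. By the estimate following (2.4), and Grönwall's inequality in continuous time,
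$$c_{k+1}=\Phi(c_k)+O(\omega^k).$$
On bounded sets,
$$|\Phi(c)-c|\le C|\nabla V(c)|,\qquad V(\Phi(c))\le V(c)-|\nabla V(c)|^2/C.$$
In discrete time this follows from $\nabla^2V\preceq\sigma^{-2}I_d$. In continuous time the flow stays in a compact sublevel set of $V$, so $|\nabla V|$ changes along it by at most a bounded factor in unit time.

Fix $q\in(\omega,1)$ and put $g_k=(|\nabla V(c_k)|^2+q^k)^{1/2}$. Then $|c_{k+1}-c_k|\le Cg_k$. For $A$ large, $V(c_k)+Aq^k$ decreases by at least $g_k^2/C$ in step $k$. Let $V_\infty$ be its limit, and set $E_k=V(c_k)+Aq^k-V_\infty>0$.

The cluster points of $(c_k)$ form a compact set on which $V=V_\infty$ and $\nabla V=0$. Cover it by finitely many Łojasiewicz neighborhoods, and let $\vartheta$ be the largest exponent. Then $E_k^\vartheta\le Cg_k$ for large $k$. By concavity,
$$E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta}\ge(1-\vartheta)E_k^{-\vartheta}(E_k-E_{k+1})\ge g_k/C.$$
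Summing shows that $c_k$ converges to a critical point $\mu$, with $|c_k-\mu|\le CE_k^{1-\vartheta}$.

Finally, $E_{k+1}\le E_k-E_k^{2\vartheta}/C$. If $\vartheta=\frac12$, which is admissible when $\nabla^2V(\mu)$ is invertible, then $E_k$ decays geometrically. Otherwise convexity gives $E_{k+1}^{1-2\vartheta}-E_k^{1-2\vartheta}\ge1/C$, so $E_k=O(k^{-1/(2\vartheta-1)})$. In continuous time, Grönwall's inequality gives $|c_t-\mu|\le C(|c_k-\mu|+\omega^k)$ for $t\in[k,k+1]$. ∎
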